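\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amsthm,amssymb,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{A Short Proof of Logarithmic Regret for Distributed Channel Allocation, With a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Links that share a spectrum without a base station must learn the quality of the channels while dividing the channels among themselves. Zafaruddin, Bistritz, Leshem and Niyato proposed a protocol for this task, built on an auction that runs over carrier sensing multiple access (CSMA). Their main theorem asserts an expected regret of $O(\log T)$. We show that the theorem is false as printed: on two instances with three links the regret is linear, in one because of tied bids and in the other because the auction stops too early. We replace the tie-breaking rule, and lengthen the auction when the bid increment is small. For the corrected protocol we prove the $O(\log T)$ bound on every instance and for all the parameters that the original theorem allows, with the same exploration, bids and sensing. The proof consists of three short lemmas, gives explicit constants, and imports only Hoeffding's inequality.
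\end{abstract}

\section{Introduction}

In an ad-hoc network the quality of a channel differs from link to link, and no device knows these qualities in advance. The best allocation solves an assignment problem whose data are noisy and scattered among the links. A protocol is judged by its regret, which is the reward it loses in $T$ time slots relative to that allocation.

Zafaruddin, Bistritz, Leshem and Niyato \cite{ZBLN} designed a protocol in which a link senses one channel at a time and decodes nothing sent by other links. It cycles through random exploration, a CSMA auction, and exploitation of the result. Theorem 3 of \cite{ZBLN} states that its expected regret is $O(\log T)$. The argument uses five lemmas, together with two results on the auction taken from \cite{NL}.

Our aim is a simpler proof, but the statement first needs a correction. The argument in \cite{ZBLN} relies on a random dither to keep the bids of different links distinct. The dither can cancel, so that two links bid exactly $2\varepsilon$, where $\varepsilon$ is the minimal increment. The contention window then doubles in every packet and the regret is linear. In addition, the theorem allows arbitrarily small $\varepsilon$, while the number of auction iterations does not depend on $\varepsilon$. This also leads to linear regret. \textbf{We therefore prove the theorem for the protocol with these two points corrected, and disprove it for the protocol as printed.} We add no assumption on the network or the devices.

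The proof is shorter for three reasons.
\begin{enumerate}
\item The auction need not find the highest bidder exactly. A winner within $\delta$ of the highest bid costs only $\delta$ per link. Hence we need neither distinct bids nor a limit for the number of quantization bits (Lemmas 6 and 7 of \cite{ZBLN}).
\item The outcome of the auction is compared directly with the true optimum, in one inequality. The optimum of the estimated problem, and its stability (Lemma 4 and most of Appendix D of \cite{ZBLN}), play no role.
\item Hoeffding's bound is averaged over the binomial number of samples. This standard device removes the separate analysis of the least sampled channel, and with it one of the two conditions on the exploration length.
\end{enumerate}

\subsection{Related Works}

The auction algorithm and its analysis through $\varepsilon$-complementary slackness are due to Bertsekas \cite{Bertsekas}. Price wars, which underlie our second counterexample, are well known in that theory. Naparstek and Leshem \cite{NL} introduced the CSMA version with local bids. They took the largest bid on a channel as its price, and bounded the running time by counting bid increases. Our auction lemma follows these arguments, with quantization added, and is proved in full. Exponentially growing exploitation phases were combined with an auction in \cite{Nayyar}.

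Apart from \cite{ZBLN}, the closest work is that of Boyarski and Leshem \cite{BL}. They pointed out that the contention window of \cite{ZBLN} is unbounded, and obtained logarithmic regret for another protocol, which uses $\varepsilon$-scaling, a fixed bid resolution and a random contest among tied bidders. The idea of fixing the resolution and accepting any top bidder thus appears there already. Their analysis retains the stability lemma and the bound on the least sampled channel, and must also control the random duration of the contests. We break ties by persistent tags, so all phase lengths are deterministic. The tags come from the musical chairs procedure of Rosenski, Shamir and Szlak \cite{RSS}, which Boursier and Perchet \cite{BP} used to give players distinct ranks. We know of no earlier statement of our counterexamples.

Logarithmic or nearly logarithmic regret is also achievable when links signal their estimates to one another \cite{Tibrewal,BKMP,MV}. Such an exchange is what the CSMA auction is designed to avoid.

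\subsection{Outline}

Section \ref{sec:model} recalls the model. Section \ref{sec:protocol} gives the corrected protocol and the main theorem. Sections \ref{sec:explore} and \ref{sec:auction} treat exploration and the auction, Section \ref{sec:counter} presents the counterexamples, and Section \ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{System Model}\label{sec:model}

The model is that of \cite{ZBLN}. There are $N$ links and $K\ge N$ channels. Since bids refer to a second best channel, $K\ge2$. The quality of service (QoS) levels $0\le Q_1<\dots<Q_M$ are integer multiples of $\Delta_{\min}>0$, and $\Delta_{\max}=Q_M-Q_1$. The instantaneous QoS of link $n$ on channel $i$ in slot $t$ is $q_{n,i}(t)\in[Q_1,Q_M]$. These variables are independent, their distributions do not depend on $t$, and their means $Q_{n,i}$ belong to $\{Q_1,\dots,Q_M\}$. The links know neither the means nor the horizon $T$.

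In each slot a link selects one channel, on which it may transmit, and senses whether some other link transmits there. Its reward $r_n(t)$ is $q_{n,i}(t)$ if it is the only transmitter on channel $i$, and zero if it collides or is silent.

\begin{defn}
An allocation is a list $a=(a_1,\dots,a_N)$ of distinct channels. It is optimal if it maximizes $\sum_nQ_{n,a_n}$. For an optimal allocation $a^*$, which need not be unique, the expected regret is
\[
\bar R=T\sum_{n=1}^NQ_{n,a_n^*}-\mathbb E\sum_{t=1}^T\sum_{n=1}^Nr_n(t).
\]
\end{defn}

\section{Protocol Description}\label{sec:protocol}

Given $\varepsilon>0$, put
\begin{equation}\label{eq:constants}
D=\Delta_{\max}+\frac{\Delta_{\min}}{4N},\qquad
\delta=\frac{\Delta_{\min}}{10N},\qquad
I_0=4K^2N\left(\frac{Q_M}{\Delta_{\min}}+\frac1N\right),
\end{equation}
\begin{equation}\label{eq:I}
I=\max\left\{I_0,\ \left\lfloor N(N-1)\left(\frac D\varepsilon+1\right)\right\rfloor+1\right\},\qquad
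\Lambda=\left\lfloor\frac{D+I\varepsilon}{\delta}\right\rfloor .
\end{equation}
Here $I_0$ is the number of auction iterations in \cite{ZBLN}. Let $b$ be the least integer with $2^b>K(\Lambda+1)$. The \emph{level} of a bid $B$ is $\lfloor B/\delta\rfloor$.

\begin{defn}
Time is split into packets $k=1,2,\dots$. Packet $k$ consists of an exploration phase of $c_1$ slots, an auction phase of $I$ iterations with $2^b+1$ slots each, and an exploitation phase of $c_22^k$ slots. Here $c_1,c_2$ are positive integers, and the phases are specified in Algorithm \ref{alg}.
\end{defn}

\begin{algorithm}[t]
\caption{Channel Allocation With Tie-Breaking Tags (link $n$)}\label{alg}
\textbf{Initialization} - Draw each dither $u_{n,i}$ independently and uniformly from $\left[-\frac{\Delta_{\min}}{8N},\frac{\Delta_{\min}}{8N}\right]$. Set $\sigma_n=0$, meaning that the link has no tag. Then run A--C in every packet $k$.

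\smallskip
\textbf{A. Exploration Phase} - In each of $c_1$ slots, transmit on an independent, uniformly random channel. Let $\hat Q_{n,i}$ be the average of all collision-free exploration samples of channel $i$ in packets $1,\dots,k$, or $Q_1$ if there are none. Set $v_{n,i}=\hat Q_{n,i}+u_{n,i}$.

\smallskip
\textbf{B. Auction Phase} - Start unassigned, with $B_{n,i}=0$ for all $i$. Call $v_{n,i}-B_{n,i}$ the \emph{profit} of channel $i$. Repeat $I$ times:
\begin{enumerate}
\item If unassigned, pick a channel $a_n$ with the largest profit $\gamma_n$, let $w_n$ be the largest profit among the other channels, and raise $B_{n,a_n}$ by $\gamma_n-w_n+\varepsilon$. If assigned, keep $a_n$ and the bid.
\item In a window of $2^b$ slots, listen to channel $a_n$ for
\[
\tau_n=K\left(\Lambda-\lfloor B_{n,a_n}/\delta\rfloor\right)+\sigma_n
\]
slots, and then transmit if it is still free. Become assigned if strictly first on this channel, and unassigned otherwise.
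\item In one further slot, transmit on channel $\sigma_n$ if $\sigma_n\ne0$. Otherwise transmit on a uniformly random channel $i$, and set $\sigma_n=i$ permanently if there is no collision.
\end{enumerate}

\textbf{C. Exploitation Phase} - For $c_22^k$ slots, transmit on $a_n$ if assigned.
\end{algorithm}

The back-off always fits in the window. Indeed, $|v_{n,i}-v_{n,j}|\le D$ for all $i,j$. A raise sets the profit of the chosen channel to $w_n-\varepsilon$, so the smallest profit of a link drops by at most $\varepsilon$ per iteration. Thus $0\le B_{n,i}\le D+I\varepsilon$ and $0\le\tau_n<2^b$.

\begin{thm}[Main Theorem]\label{thm:main}
In the model of Section \ref{sec:model}, suppose that all links follow Algorithm \ref{alg} with $0<\varepsilon<\frac{\Delta_{\min}}{4K}$ and
\begin{equation}\label{eq:c1}
c_1\ge\frac{128}{9}KN^2\left(\frac{\Delta_{\max}}{\Delta_{\min}}\right)^2 .
\end{equation}
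Then for every $T$,
\begin{equation}\label{eq:main}
\bar R\le NQ_M\left[\left(c_1+I(2^b+1)\right)\log_2\left(\frac T{c_2}+2\right)+54c_2NK^2\right]=O(\log T).
\end{equation}
\end{thm}
\begin{IEEEproof}
By Lemmas \ref{lem:explore}, \ref{lem:tags} and \ref{lem:auction}, packet $k$ exploits an optimal allocation except with probability $O(e^{-3k/4})$, which is summable against $2^k$. The computation is in Appendix \ref{app:main}.
\end{IEEEproof}

The theorem in \cite{ZBLN} assumes \eqref{eq:c1} and also $c_1\ge\frac{81}2K^2$. We do not need the latter.

\subsection{Implementation Issues}

The \emph{original protocol}, Algorithm 1 of \cite{ZBLN}, differs from ours in two respects.

The first is the handling of ties. The original back-off is $f_{b(k)}(B_{n,a_n})$, where $f_{b(k)}$ is a nonincreasing $b(k)$-bit quantizer common to all links. The slot of Step 3 is used for a vote: if the earliest back-off on some channel is shared during packet $k$, then $b(k+1)=b(k)+1$. We fix $b$ and use that slot to acquire tags. No link ever learns the tag of another. Our constants depend only on quantities that the original protocol already takes as known, and we have not optimized the window size.

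The second is that the original auction always has $I_0$ iterations. This makes a difference only for small $\varepsilon$. If $\varepsilon\ge\frac{N-1}{K}\cdot\frac{\Delta_{\min}}{4K}$, then $I=I_0$, because
\[
N(N-1)\left(\frac D\varepsilon+1\right)\le\frac{4K^2ND}{\Delta_{\min}}+K^2\le\frac{4K^2NQ_M}{\Delta_{\min}}+2K^2<I_0 .
\]

\section{Exploration Phase - Accuracy of the Estimates}\label{sec:explore}

Let $z_{n,i}=\hat Q_{n,i}-Q_{n,i}$ be the estimation error in packet $k$. A comparison of two allocations involves only differences between errors of the same link, so we bound these differences.

\begin{lem}\label{lem:explore}
If \eqref{eq:c1} holds, then in packet $k$
\[
\Pr\left(\max_{n,i,j}\,(z_{n,i}-z_{n,j})>\frac{2\Delta_{\min}}{5N}\right)\le2NK^2e^{-3k/4}.
\]
\end{lem}
\begin{IEEEproof}
We apply Hoeffding's inequality given the channel choices and then average over them. See Appendix \ref{app:explore}.
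\end{IEEEproof}

\section{Auction Phase - Reaching an Optimal Allocation}\label{sec:auction}

We first check that the links soon have distinct tags. This is the musical chairs argument of \cite{RSS}.

\begin{lem}\label{lem:tags}
With probability at least $1-Ne^{1-k}$, every auction iteration of packet $k$ has the following property:
\begin{itemize}
\item[(W)] each channel that receives bids is assigned to exactly one link, whose bid has the highest level among them.
\end{itemize}
\end{lem}
\begin{IEEEproof}
A link adopts a tag only when alone on that channel, and occupies it in every later Step 3. Hence nonzero tags are distinct. In any Step 3 the other links occupy at most $K-1$ channels, so an untagged link succeeds with conditional probability at least $1/K$. Since $I\ge K$, some link enters packet $k$ untagged with probability at most $N(1-1/K)^{I(k-1)}\le Ne^{1-k}$. When all tags lie in $\{1,\dots,K\}$, the back-offs are distinct modulo $K$, and a higher level gives a shorter back-off. This implies (W).
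\end{IEEEproof}

The rest of the analysis of the auction is deterministic.

\begin{lem}\label{lem:auction}
If (W) holds in all $I$ iterations, then every link ends up assigned, and the resulting allocation $a$ satisfies
\begin{equation}\label{eq:near}
\sum_{n=1}^N\left(v_{n,a_n'}-v_{n,a_n}\right)\le N(\varepsilon+\delta)\qquad\text{for every allocation }a'.
\end{equation}
\end{lem}
\begin{IEEEproof}
Until all links are assigned, some channel has received no bid, and this limits the number of raises. Complementary slackness then gives \eqref{eq:near}. See Appendix \ref{app:auction}.
\end{IEEEproof}

\section{Counterexamples for the Original Protocol}\label{sec:counter}

Each of our two changes addresses a separate failure.

\begin{prop}\label{prop:counter}
Let $N=K=3$, $\Delta_{\min}=1$, $c_1\ge3$ and $c_2\ge1$. Suppose that the QoS is deterministic and that all links have the same vector of QoS values. The original protocol has $\bar R=\Omega(T)$, for every choice of the quantizers $f_b$, in each of the following cases:
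\begin{enumerate}
\item[(a)] the vector is $(3,2,1)$, $Q_M=3$ and $0<\varepsilon<1/12$;
\item[(b)] the vector is $(2,2,1)$, $Q_M=2$ and $0<\varepsilon\le1/300$.
\end{enumerate}
Case (a) persists with any larger fixed number of iterations, and case (b) persists with tie-breaking by tags.
\end{prop}
\begin{IEEEproof}
In (a), two links that lose the first iteration make the same bid in the second. In (b), the auction ends before anyone bids on channel 3. See Appendix \ref{app:counter}.
\end{IEEEproof}

Case (a) covers every $\varepsilon$ allowed by Theorem 3 of \cite{ZBLN}. It also contradicts Lemmas 6 and 7 of that paper.

\section{Conclusions}\label{sec:concl}

Dithering the estimates does not prevent tied bids in the CSMA auction, and refining the quantizer after each tie can make the regret linear. With a fixed quantizer, persistent tags and a long enough auction, the $O(\log T)$ guarantee claimed in \cite{ZBLN} holds over its whole range of instances and parameters. The reason is that the bid increment, the quantization, the estimation error and the dither together cost less than one QoS step.

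\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
Call packet $k$ \emph{good} if (W) holds throughout its auction and $z_{n,i}-z_{n,j}\le\frac{2\Delta_{\min}}{5N}$ for all $n,i,j$. By Lemmas \ref{lem:explore} and \ref{lem:tags}, and since $K^2>e$, it fails to be good with probability at most $3NK^2e^{-3k/4}$.

In a good packet, let $a$ be the allocation given by Lemma \ref{lem:auction}. Since $Q_{n,i}=v_{n,i}-z_{n,i}-u_{n,i}$,
\begin{align*}
\sum_n\left(Q_{n,a_n^*}-Q_{n,a_n}\right)
&=\sum_n\left(v_{n,a_n^*}-v_{n,a_n}\right)+\sum_n\left(z_{n,a_n}-z_{n,a_n^*}\right)+\sum_n\left(u_{n,a_n}-u_{n,a_n^*}\right)\\
&\le N\varepsilon+N\delta+\frac{2\Delta_{\min}}5+\frac{\Delta_{\min}}4
<\left(\frac14+\frac1{10}+\frac25+\frac14\right)\Delta_{\min}=\Delta_{\min}.
\end{align*}
The left side is a nonnegative integer multiple of $\Delta_{\min}$, so it is zero and $a$ is optimal.

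Whether a packet is good is determined before its exploitation phase, whose QoS samples are independent of the past. Hence the exploitation slots of a good packet have zero expected regret. Any other slot costs at most $NQ_M$. If $E$ packets begin by time $T$, then $T\ge\sum_{k<E}c_22^k=c_2(2^E-2)$, so $E\le\log_2(T/c_2+2)$. Therefore
\[
\bar R\le NQ_M\left[\left(c_1+I(2^b+1)\right)\log_2\left(\frac T{c_2}+2\right)+3c_2NK^2\sum_{k\ge1}\left(2e^{-3/4}\right)^k\right].
\]
As $2e^{-3/4}<0.945$, the series is less than $18$, which gives \eqref{eq:main}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:explore}}\label{app:explore}

Hoeffding's inequality \cite[Theorem 2]{Hoeffding} states that if $S$ is a sum of independent variables confined to intervals of lengths $d_1,\dots,d_m$, then $\Pr(S-\mathbb ES\ge\theta)\le\exp(-2\theta^2/\sum_ld_l^2)$ for every $\theta>0$.

\begin{IEEEproof}
If $\Delta_{\max}=0$, all errors vanish. Otherwise $\Delta_{\max}\ge\Delta_{\min}$. Put $\theta=\frac{2\Delta_{\min}}{5N}$ and $x=\theta^2/\Delta_{\max}^2\le\frac4{25}$.

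Fix $n$ and $i\ne j$, and let $V_i,V_j$ be the numbers of samples in $\hat Q_{n,i},\hat Q_{n,j}$. Condition on the exploration choices of all links, which are independent of the QoS. If $V_i,V_j\ge1$, then $z_{n,i}-z_{n,j}$ is a centered sum of independent terms with $\sum_ld_l^2=\Delta_{\max}^2(1/V_i+1/V_j)$. Thus
\[
\Pr\left(z_{n,i}-z_{n,j}>\theta\mid\text{choices}\right)\le e^{-x\min\{V_i,V_j\}}\le e^{-xV_i}+e^{-xV_j},
\]
and this bound is trivial if a count is zero. Each count is binomial, with $c_1k$ trials and success probability $p=\frac1K(1-\frac1K)^{N-1}\ge\frac1{eK}$. Also $1-e^{-x}\ge x-x^2/2\ge0.92x$, and \eqref{eq:c1} says that $c_1x\ge\frac{512}{225}K$. Hence
\[
\mathbb Ee^{-xV_i}=\left(1-p(1-e^{-x})\right)^{c_1k}\le\exp\left(-\frac{0.92\cdot512}{225e}\,k\right)\le e^{-3k/4},
\]
and likewise for $V_j$. A union bound over the at most $NK^2$ triples $(n,i,j)$ finishes the proof.
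\end{IEEEproof}

\section{Proof of Lemma \ref{lem:auction}}\label{app:auction}
\begin{IEEEproof}
An assigned link repeats its bid. By (W) and induction, after every iteration each channel that has ever received a bid has exactly one holder, and the holder's bid has the highest level submitted on that channel so far.

Suppose that some link is unassigned after iteration $I$. Then at most $N-1$ channels have ever received a bid, so some channel $j$ has $B_{n,j}=0$ for all $n$ throughout. Link $n$ raises $B_{n,i}$ only when $v_{n,i}-B_{n,i}\ge v_{n,j}$, hence only when $B_{n,i}\le D$. Each raise adds at least $\varepsilon$, so there are at most $N(N-1)(D/\varepsilon+1)<I$ raises in total. However, each of the $I$ iterations contains a raise, since once all links are assigned they stay assigned. This contradiction shows that the auction ends with an allocation $a$.

At the end, put $p_i=\max_nB_{n,i}$. The holder's bid has the same level as this maximum, so $B_{n,a_n}\ge p_{a_n}-\delta$. The last raise of link $n$ left its profit on $a_n$ at $w_n-\varepsilon$ and all its other profits at most $w_n$. Therefore, for every channel $i$,
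\[
v_{n,i}-p_i\le v_{n,i}-B_{n,i}\le v_{n,a_n}-B_{n,a_n}+\varepsilon\le v_{n,a_n}-p_{a_n}+\varepsilon+\delta .
\]
Take $i=a_n'$ and sum over $n$. The prices are nonnegative and vanish outside $\{a_1,\dots,a_N\}$, so $\sum_np_{a_n'}\le\sum_np_{a_n}$, and \eqref{eq:near} follows.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
\begin{IEEEproof}
With positive probability, each link samples each channel without collision in the first exploration phase. The QoS is deterministic, so no slot has negative regret, and it suffices to prove a linear lower bound on this event. On it, $v_{n,i}=Q_{n,i}+u_{n,i}$ in every packet, with $|u_{n,i}|\le1/24$. Since $b(k)$ grows by at most one per packet, the first $k+1$ packets last $O(2^k)$ slots. It is thus enough to show that packet $k$ has regret $\Omega(2^k)$.

(a) For each link, $v_{n,1}-v_{n,2}$ and $v_{n,2}-v_{n,3}$ are at least $11/12>\varepsilon$. In the first iteration all three links bid on channel 1, after which the profits of link $n$ are
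\[
(v_{n,2}-\varepsilon,\ v_{n,2},\ v_{n,3}).
\]
If the earliest back-off is shared, the vote increases $b$. Otherwise one link wins and stays on channel 1. In the second iteration each of the two losers has $\gamma_n=v_{n,2}$ and $w_n=v_{n,2}-\varepsilon$, so each bids
\[
B_{n,2}=\gamma_n-w_n+\varepsilon=2\varepsilon
\]
on channel 2, whatever its dither. Their back-offs coincide, and again the vote increases $b$. Thus $b(k)=b(1)+k-1$ for all $k$. In the first contention window of packet $k$ only channel 1 is used, so each slot earns at most $3$, against an optimum of $6$. This window alone has regret at least $3\cdot2^{b(k)}=\Omega(2^k)$.

(b) Here $I_0=252$. For link $n$, consider the smaller of its profits on channels 1 and 2. Initially it is at least $v_{n,3}+11/12$. As long as it exceeds $v_{n,3}$, these are the two best channels, and each raise lowers it by exactly $\varepsilon$. Since $252\varepsilon<11/12$, no link bids on channel 3, however the contention is resolved. Each exploitation slot then earns at most $4$, against an optimum of $5$, so packet $k$ has regret at least $c_22^k$.
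\end{IEEEproof}

\end{document}
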